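# Rank Lifting Without Overparameterization: A Phase Transition at Sixty Degrees

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when a random hidden layer interpolates $m$ data points with exactly $m$ neurons. The data are arbitrary vectors, in any dimension, whose pairwise angles lie in $[\theta,\pi-\theta]$ for a fixed $\theta$. The weights are standard Gaussian, and the activation is sign, ReLU, or any other positively homogeneous nonpolynomial function of integer degree. Becchetti, Russo and Skorupinski recently showed that $O(m/\theta)$ neurons give a feature matrix of rank $m$. We prove that for $\theta>\pi/3$ the square $m\times m$ feature matrix is already invertible with probability $1-o(1)$. The angle $\pi/3$ is sharp: for $\theta<\pi/3$, the worst-case width is
$$m+m^{2-\sec\theta+o(1)}.$$
We also prove that exactly $m$ neurons suffice at every fixed angle if the data have no dominant direction. The upper bounds follow from one inequality, which controls the rank deficiency by the probability that a random hyperplane stays away from half of the data. Its proof shows that a subspace which captures feature columns too often must lose many dimensions when a few random rows are deleted.

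## 1 Introduction

A frozen random layer followed by a linear readout fits every labeling of a dataset exactly when its feature matrix has full row rank. Let $X\in\mathbb R^{m\times d}$ have nonzero rows $x_i$, let $g_1,g_2,\ldots$ be independent standard Gaussian vectors, and put
$$Z_n=\big(\sigma(\langle x_i,g_j\rangle)\big)_{i\le m,\,j\le n},\qquad N(X)=\min\{n:\operatorname{rank}Z_n=m\}.$$
We write $u_i=x_i/\|x_i\|$, and $U$ for the matrix with rows $u_i$. The passage from a low-rank $X$ to a full-rank $Z_n$ is called *rank lifting* [DBC+26].

Always $N(X)\ge m$. For an analytic activation, $\det Z_m$ is analytic in the weights, so it vanishes either identically or almost never. This dichotomy fails for sign and ReLU, where a neuron can be useless with positive probability.

Drago et al. [DBC+26] gave the first general width bound for sign features on separated data, which is exponential in $m$. Becchetti, Russo and Skorupinski [BRS26] showed that one feature column escapes any proper subspace with probability at least $\theta/4\pi$. They deduced that $8\pi m/\theta$ neurons suffice with high probability. To our knowledge this is the best published bound for arbitrary separated data in arbitrary dimension. It exceeds the number of data points by a factor of at least $16$.

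### 1.1 Our Contributions and Techniques

**Question 1.1 (Minimal width).** When do $m$ random neurons interpolate $m$ separated points? When they do not, how many extra neurons are needed?

We fix $\theta$ and let $m$ grow. All upper bounds are uniform in the dataset and its dimension.

**Theorem 1.2 (Thm. 4.1 informal).** *If $\theta>\pi/3$, then $N(X)=m$ with probability $1-o(1)$ for every $\theta$-separated dataset. If $\theta<\pi/3$, the worst-case value of $\mathbb E[N(X)-m]$ is $m^{2-\sec\theta+o(1)}$.*

For orthonormal inputs and the sign activation, the first statement is Komlós's theorem that a random sign matrix is invertible with probability $1-o(1)$ [Kom67]. Theorem 1.2 extends it to the signs of any centered Gaussian vector whose correlations are at most $\rho<1/2$ in absolute value. The covariance may have rank $O(\log m)$. In that case a column has only $O(\log^2m)$ bits of entropy, and no independent noise can be split off from its entries.

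The datasets that need extra neurons cluster around one direction. Such a direction is necessary.

**Theorem 1.3 (Thm. 4.2 informal).** *For every $\theta>0$ there is $\varepsilon>0$ such that $N(X)=m$ with probability $1-o(1)$ for every $\theta$-separated dataset with $\|U\|_{\rm op}^2\le\varepsilon m$.*

Both theorems come from a bound for each individual dataset. Call a neuron *void* on a set of points if its hyperplane passes close to almost none of them.

**Theorem 1.4 (Thm. 3.1 informal).** *Suppose that, on each fixed half of the data, a random neuron is void with probability at most $v$. Then $\mathbb E[m-\operatorname{rank}Z_m]\le3mv+o(1)$.*

**Why subspace escape is not enough.** One would like to bound the probability that a column lies in a subspace of codimension $k$, and then sum over $k$. This sum diverges even for well-separated data. The vectors $u_{a,\pm}=(\sqrt2e_a\pm e_0)/\sqrt3$ have inner products $\pm1/3$. Their signs agree in each of the first $k$ pairs whenever $|\langle e_0,g\rangle|$ is the smallest of $|\langle e_0,g\rangle|,\ldots,|\langle e_k,g\rangle|$. So some subspace of codimension $k$ has probability at least $1/(k+1)$. We must use the fact that the span of the earlier columns is random.

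**Proof overview: rank deficiency.** We reveal a Gaussian weight along a Brownian path and track the data hyperplanes whose side is still undecided. A Fourier estimate shows that their number cannot collapse abruptly unless the neuron is void. Apart from void neurons, the sign vector is therefore a mixture of distributions on small subcubes, each with very small atoms.

A subspace of large probability must contain many points of such a subcube. It then loses many dimensions when the free coordinates of the subcube are deleted. Repeating the deletion produces a submatrix with many dependent columns. An induction on the number of columns shows that this is too unlikely. A Littlewood–Offord inequality for correlated signs starts the induction and handles the last few columns.

**Proof overview: void probability.** Two supermartingales bound $v$. The first gives $v\le m^{1-\sec\theta+o(1)}$, so that $mv\to0$ when $\sec\theta>2$. The second gives $v=O(m^{-2})$ when there is no dominant direction.

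### 1.2 Related Work

**Interpolation with random features.** Invertibility at width $m$ for smooth activations underlies extreme learning machines [HZS06]. Interpolation thresholds for random high-dimensional data are studied in [MM22, MZ22]. For worst-case separated data, [PSG20, Son26, BRS26] bound the smallest eigenvalue of neural Gram matrices. Transferring such bounds to finite width by matrix concentration requires more than linearly many neurons. Karhadkar et al. [KMTM24] apply singularity bounds for independent entries to ReLU networks, counting activation patterns uniformly.

**Discrete random matrices.** Exposing columns one at a time, and using the Erdős–Littlewood–Offord inequality [Erd45] for the last ones, goes back to Komlós. Lemma 2.3(i) is Odlyzko's counting argument [Odl88]. Testing a likely subspace against auxiliary random samples is an idea of Kahn, Komlós and Szemerédi [KKS95], whose samples are vectors with independent entries. Rows with a fixed sum, a different form of dependence, are treated in [Ngu13, Tra20].

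**Gaussian inequalities.** The exponent $(1-\rho)/\rho$ is known to govern the lower tail of the maximum of Gaussians with correlations at most $\rho$ [LY18]. We need it for the event that few coordinates lie near zero, which is not monotone. Our estimate is a form of reverse hypercontractivity [Bor82, CDP15]. The Brownian exposure and the decomposition into exponential tilts are in the spirit of Eldan [Eld13, Eld18]. The extraction of independent noise from a small subfamily in Appendix A.1 is a finite analogue of the Dovbysh–Sudakov representation [DS82].

## 2 Setup and Assumptions

**Assumption 2.1 (Projective separation).** For a fixed $\theta\in(0,\pi/2)$, we have $|\langle u_i,u_j\rangle|\le\rho:=\cos\theta$ for all $i\ne j$.

We call such vectors *separated*. The property survives passing to subsets and changing signs.

**Assumption 2.2 (Two analytic branches).** There are distinct real-analytic functions $\sigma_+,\sigma_-:\mathbb R\to\mathbb R$ such that $\sigma=\sigma_+$ on $(0,\infty)$ and $\sigma=\sigma_-$ on $(-\infty,0)$.

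We call $\sigma$ *homogeneous* if $\sigma_\pm(t)=c_\pm t^q$ with an integer $q\ge0$ and $c_+\ne c_-$. This is the class considered in [BRS26]. It contains sign, Heaviside, ReLU, leaky ReLU and ReLU powers. Assumption 2.2 also allows ELU.

Both assumptions are in force throughout, and $m\ge2$. Positive constants $c,C$ may depend on $\theta$ and on the auxiliary parameters of a statement, but never on $m$, $d$, $X$ or $\sigma$. The vectors $g,h$ are independent standard Gaussians.

**Subspaces and sign patterns.** For $I\subseteq[m]$, let $X_I$ and $U_I$ consist of the rows in $I$. For a subspace $V\subseteq\mathbb R^I$, put
$$p_I(V)=\mathbb P(\sigma(X_Ig)\in V),\qquad V_{I,j}=\operatorname{span}\{\sigma(X_Ig_1),\ldots,\sigma(X_Ig_j)\}.$$
For $S\subseteq I$, we identify $\mathbb R^S$ with the vectors supported on $S$. A *subcube with free set $S$* is a subset of $\{\pm1\}^I$ obtained by fixing all coordinates outside $S$.

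**Lemma 2.3 (Reduction to signs).** *For every subspace $V\subseteq\mathbb R^I$ there is a set $\mathcal A\subseteq\{\pm1\}^I$ with $p_I(V)=\mathbb P(\operatorname{sgn}(U_Ig)\in\mathcal A)$ such that:*

*(i) a subcube with free set $S$ contains at most $2^{\dim(V\cap\mathbb R^S)}$ points of $\mathcal A$;*

*(ii) for every $a\perp V$ there is $a'$ with the same support such that $\langle a',\xi\rangle$ is constant on $\mathcal A$.*

*Proof.* The map $z_\xi(g)=(\sigma_{\xi_i}(\langle x_i,g\rangle))_{i\in I}$ is analytic. It therefore takes values in $V$ either everywhere or only on a null set. Let $\mathcal A$ be the set of $\xi$ of the first kind.

Choose $g_0$ such that $\sigma_+$ and $\sigma_-$ differ at every $\langle x_i,g_0\rangle$. Then $z_\xi(g_0)=b+\Delta\xi$ for a vector $b$ and an invertible diagonal matrix $\Delta$. This gives (ii) with $a'=\Delta a$. The points in (i) lie in a translate of $\Delta^{-1}(V\cap\mathbb R^S)$, so they are determined by $\dim(V\cap\mathbb R^S)$ of their coordinates. ∎

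By [BRS26, Lemma 3.2], $\mathbb P(\langle a',\operatorname{sgn}(U_Ig)\rangle\ne0)\ge\theta/4\pi$ for every $a'\ne0$. By symmetry, each nonzero value has probability at most $1/2$. Hence
$$p_I(V)\le1-\theta/4\pi\qquad\text{for every proper subspace }V\subsetneq\mathbb R^I.\tag{1}$$

## 3 Rank Deficiency and Void Neurons

Fix $\varepsilon\in(0,1/2)$. We say that $g$ is *void on $I$* if at most $m^\varepsilon$ indices $i\in I$ satisfy $|\langle u_i,g\rangle|\le m^{-\varepsilon}$. Define
$$v_\varepsilon=\max_{|I|\ge m/2}\mathbb P(g\text{ is void on }I),\qquad\mu_*=2v_\varepsilon+m^{-2}.$$

**Theorem 3.1 (Rank deficiency).** *There are $c,C>0$, depending only on $\theta$ and $\varepsilon$, such that*
$$\mathbb E[m-\operatorname{rank}Z_m]\le3m\,v_\varepsilon+C(\log m)^{-c}.$$

The proof has three parts. Lemmas 3.2 and 3.3 show that the preactivations are smoothly distributed. Proposition 3.4 turns this into a structural property of likely subspaces. Proposition 3.6 shows that the span of random columns rarely has this property.

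Write $\kappa=(1-\rho)/4$.

**Lemma 3.2 (Subgaussian pieces).** *Let $u_1,\ldots,u_M$ be separated unit vectors, $M\ge16$, and $\lambda=\frac18\log M$. There is a list of at most $M^{3/2}$ probability vectors $\nu$ on $[M]$ such that $\mathbf 1-M^{-1/2}\sum_\nu\nu$ is nonnegative and has total mass at most $2\sqrt M$. For each $\nu$, with $\bar u=\sum_i\nu_iu_i$ and $w_i=u_i-\bar u$,*
$$\max_i\nu_i\le M^{-1/4},\qquad\sum_i\nu_ie^{\langle z,w_i\rangle}\le e^{\|z\|^2/(2\lambda)}\quad\text{for all }z.\tag{2}$$

*Proof.* Let $J\subseteq[M]$ have size at least $\sqrt M$. Let $y$ maximize
$$\log\sum_{i\in J}e^{\lambda\langle y,u_i\rangle}-\lambda\|y\|^2/2,$$
and take $\nu_i\propto e^{\lambda\langle y,u_i\rangle}$ on $J$. Stationarity gives $y=\bar u$. Thus $\|y\|\le1$ and $\nu_i\le e^{2\lambda}/|J|\le M^{-1/4}$. Comparing the values at $y$ and $y+z/\lambda$ gives the second inequality in (2).

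Now start with weight $1$ on every index. While the set $J$ of indices of weight at least $M^{-1/2}$ has size at least $\sqrt M$, subtract $M^{-1/2}\nu$, with $\nu$ as above. This stops after at most $M^{3/2}$ steps and leaves mass at most $2\sqrt M$. ∎

Since $\|u_i-u_j\|^2\ge8\kappa$, at most one index has $\|w_i\|^2<2\kappa$. We write $\nu^\circ$ for $\nu$ with that entry set to zero.

**Lemma 3.3 (Doubling inequality).** *For every $D\ge1$ and integer $\ell\ge1$, there are $0<\delta\le1/(4\ell+4)$ and $C,M_0$ with the following property. Let $u_1,\ldots,u_M$ be separated unit vectors with $M\ge M_0$, and let $y_i=b_i+\langle u_i,h\rangle$ for arbitrary reals $b_i$. With probability at least $1-M^{-D}$, for all $M^{-2\delta}\le t\le t'\le1$,*
$$\#\{i:|y_i|\le t'\}\le C(t'/t)^\ell\,\#\{i:-t\le y_i\le0\}+CM(t'\log M)^{\ell+1}.\tag{3}$$

*Proof.* Choose an integer $r\ge2(D+2)$ with $\kappa\log(2r)/16\ge D+2$.

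*Fourier coefficients.* Let $|\omega|\ge\log M$ and fix a piece $\nu$ from Lemma 3.2. The numbers $\alpha_j=\lambda/(2j)$ satisfy $\alpha_j-\alpha_j^2/\lambda\ge\alpha_{j+1}$. Expanding the square and applying (2), we get for every $z$
$$\sum_i\nu_i^\circ e^{-\alpha_j\|z\pm w_i\|^2/2}\le e^{-\kappa\alpha_j}e^{-\alpha_{j+1}\|z\|^2/2}.$$
In a sum with $r$ plus signs and $r$ minus signs, the $u_i$ can be replaced by the $w_i$. Since $\omega^2\ge\alpha_1$, summing out one index at a time gives
$$\mathbb E\Big|\sum_i\nu^\circ_ie^{\mathrm i\omega y_i}\Big|^{2r}\le\sum_{i_1,\ldots,i_{2r}}\nu^\circ_{i_1}\cdots\nu^\circ_{i_{2r}}\,e^{-\alpha_1\|\sum_j(-1)^jw_{i_j}\|^2/2}\le e^{-\kappa\sum_{j\le2r}\alpha_j}\le M^{-D-2}.$$
Minkowski's inequality over the pieces now yields
$$\Big\|\sum_ie^{\mathrm i\omega y_i}\Big\|_{L^{2r}}\le2\sqrt M+M^{3/4}+M^{1-(D+2)/(2r)}\le4M^{1-(D+2)/(2r)}.\tag{4}$$

*Smoothing.* Let $F(x)=\#\{i:y_i\le x\}$. Fix a real even Schwartz function $\chi$ whose Fourier transform equals $1$ on $[-1,1]$. Let $G$ be the convolution of $F$ with $x\mapsto\chi(x\log M)\log M$. Then $\|G^{(j)}\|_\infty\le CM(\log M)^j$ for $1\le j\le\ell+1$.

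Esseen's inequality [Pet75, Ch. V] applies to a bounded nondecreasing $F$ and a differentiable $G$ of bounded variation with the same limits at $\pm\infty$. It states that, for every $A>0$,
$$\|F-G\|_\infty\le C\int_{-A}^{A}\frac{|\widehat{dF}(\omega)-\widehat{dG}(\omega)|}{|\omega|}\,d\omega+\frac{C\|G'\|_\infty}{A}.$$
Take $A=M$. The integrand vanishes for $|\omega|\le\log M$, and elsewhere its numerator is at most $C|\sum_ie^{\mathrm i\omega y_i}|$. By (4), the right side has $L^{2r}$ norm at most $CM^{1-(D+2)/(2r)}\log M$. Markov's inequality gives $\|F-G\|_\infty\le M^{1-1/(2r)}$ with probability at least $1-M^{-D}$. We work on this event.

*Extrapolation.* Put $\delta=1/(4r(\ell+1))$, and let $P$ be the degree-$\ell$ Taylor polynomial of $G-G(0)$ at zero. For $s\ge M^{-2\delta}$ and $|x|\le2s$,
$$|F(x)-F(0)-P(x)|\le E(s):=CM(s\log M)^{\ell+1}.$$
In particular $|P|\le\#\{i:-t\le y_i\le0\}+E(t)$ on $[-t,0]$. All norms on polynomials of degree at most $\ell$ are equivalent, so rescaling gives
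$$\max_{[-2t',2t']}|P|\le C(t'/t)^\ell\max_{[-t,0]}|P|.$$
The left side of (3) is at most $F(t')-F(-2t')$, and $(t'/t)^\ell E(t)\le E(t')$. This proves (3). ∎

The next proposition is the main structural step. The law of the set $S$ does not depend on the subspace.

**Proposition 3.4 (Likely subspaces contain sparse vectors).** *There is $\mu_0=\mu_0(\theta,\varepsilon)>0$ such that the following holds whenever $|I|\ge m/2$ and $\mu_*\le\mu\le\mu_0$. There is a random set $S\subseteq I$ with $|S|\le\mu^{-1/4}$ such that every subspace $V\subseteq\mathbb R^I$ with $p_I(V)>\mu$ satisfies*
$$\mathbb P\big(\dim(V\cap\mathbb R^S)\ge4\log(1/\mu)\big)\ge\mu^2.$$

*Proof.* Put $T=\mu^{-\varepsilon/2}$, $D=20/\varepsilon$ and $\ell=\lceil2/\varepsilon\rceil$. Then $T\le\min\{\mu^{-1/4},m^\varepsilon\}$ and $T^{-D/2}=\mu^5$. Take $\delta$ from Lemma 3.3. By decreasing $\mu_0$, we may assume that $T$ exceeds any given constant.

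*Construction.* Let $W$ be a standard Brownian motion in $\mathbb R^d$, let $g=W(1)$, and put $y_i=\langle u_i,g\rangle$. Start with $s_0=1$ and $S_0=I$. At stage $j$, write
$$M_j=|S_j|,\qquad K_j=M_j^\delta,\qquad y_i^{(j)}=\langle u_i,W(1-s_j^2)\rangle,$$
and let $\mathcal F_j$ be the history of $W$ up to the stopping time $1-s_j^2$. If $M_j>T$, set
$$s_{j+1}=s_j/K_j,\qquad S_{j+1}=\{i\in S_j:|y_i^{(j+1)}|\le2s_{j+1}\log M_j\}.$$
Stop at the first $J$ with $M_J\le T$, and put $S=S_J$. Let $\mathcal Q$ be the subcube with free set $S$ in which each $i\in S_j\setminus S_{j+1}$ has the sign of $y_i^{(j+1)}$. Both $S$ and $\mathcal Q$ are $\mathcal F_J$-measurable.

Given $\mathcal F_j$ with $j<J$, each $y_i^{(j+1)}$ is Gaussian with variance at least $s_j^2/2$. Thus
$$\mathbb E[M_{j+1}\mid\mathcal F_j]\le CM_j(\log M_j)/K_j\le M_j/2.$$
So the nonincreasing sequence $M_j$ spends at most two stages in expectation at each value above $T$. In particular $J$ is finite almost surely.

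Given $\mathcal F_j$, the family $(y_i/s_j)_{i\in S_j}$ has the form required in Lemma 3.3. Let $\mathcal G$ be the event that, for every $j<J$, this family satisfies (3) and $|y_i-y_i^{(j+1)}|\le s_{j+1}\log M_j$ for all $i\in S_j$. Stage $j$ fails with conditional probability at most $2M_j^{-D}$, so
$$\mathbb P(\mathcal G^c)\le4\sum_{M>T}M^{-D}\le\mu^2.$$
On $\mathcal G$ we have $\operatorname{sgn}(U_Ig)\in\mathcal Q$ and, for $j<J$,
$$\{i\in S_j:|y_i|\le s_{j+1}\log M_j\}\subseteq S_{j+1}\subseteq\{i\in S_j:|y_i|\le3s_{j+1}\log M_j\}.\tag{5}$$

Put $n_j(t)=\#\{i\in S_j:|y_i|\le ts_j\}$ and $t_j=3(\log M_j)/K_j$. Call stage $j\le J$ *thick* if $M_j\ge\sqrt T$ and $n_j(t_j)\ge M_jK_j^{-\ell-1/2}$. Since $K_j$ is a fixed power of $M_j$, every thick stage satisfies
$$CM_j(t_j\log M_j)^{\ell+1}\le\tfrac12n_j(t_j),\tag{6}$$
where $C$ is the constant in (3).

*On $\mathcal G$, thickness persists.* Suppose that stage $j<J$ is thick. By (3) and (6),
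$$n_j(t)\ge c(t/t_j)^\ell n_j(t_j)\qquad\text{for }K_j^{-2}\le t\le t_j.$$
Taking $t=t_j/3$ and using (5), we find $M_{j+1}\ge cM_j^{3/4}\ge\sqrt{M_j}\ge\sqrt T$. Next take $t=1/(K_jK_{j+1})$ and use both inclusions in (5):
$$n_{j+1}(t_{j+1})\ge n_j(t)\ge c(3K_{j+1}\log M_j)^{-\ell}M_{j+1}\ge M_{j+1}K_{j+1}^{-\ell-1/2}.$$
The last step holds because $K_{j+1}\ge M_j^{\delta/2}$. So stage $j+1$ is thick.

*On $\mathcal G$, stage $J$ is thick unless $g$ is void on $I$.* If stage $J$ is not thick, then no stage is. By (5), $M_{j+1}\le n_j(t_j)<M_jK_j^{-\ell}$ for all $j<J$. If $J\ge1$, it follows that $1\le M_{J-1}\le ms_{J-1}^\ell$, and hence
$$s_J\ge m^{-1/\ell-\delta}\ge m^{-\varepsilon}.$$
This bound also holds if $J=0$. By (5), every $i\in I$ with $|y_i|\le m^{-\varepsilon}$ belongs to $S_J$. There are at most $T\le m^\varepsilon$ such indices, so $g$ is void on $I$.

*Thickness forces small atoms.* Fix $\xi\in\{\pm1\}^I$ and condition on $\mathcal F_J$ with $M_J\ge\sqrt T$. Lemma 3.3 also applies to $(\xi_iy_i/s_J)_{i\in S}$. If $\operatorname{sgn}(U_Ig)=\xi$, all these numbers are positive, and the first term on the right of (3) vanishes. Then (3) with $t=t'=t_J$ contradicts (6). Therefore
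$$\mathbb P\big(\operatorname{sgn}(U_Ig)=\xi,\ \text{stage }J\text{ is thick}\mid\mathcal F_J\big)\le T^{-D/2}=\mu^5.$$

*Conclusion.* Let $\mathcal A$ be the set given by Lemma 2.3 for $V$. If $\dim(V\cap\mathbb R^S)<4\log(1/\mu)$, then $|\mathcal A\cap\mathcal Q|\le\mu^{-3}$. Consequently
$$\mu<p_I(V)\le\mathbb P(\mathcal G^c)+v_\varepsilon+\mu^{-3}\mu^5+\mathbb P\big(\dim(V\cap\mathbb R^S)\ge4\log(1/\mu)\big).$$
Since $v_\varepsilon\le\mu/2$, the last probability is at least $\mu/2-2\mu^2\ge\mu^2$. ∎

To start the induction we need a weak bound that holds for every hyperplane. Its proof is in Appendix A.1.

**Lemma 3.5 (Littlewood–Offord for correlated signs).** *Let $u_1,\ldots,u_k$ be separated unit vectors, $k\ge2$, and let $a_1,\ldots,a_k$ be nonzero reals. For every $b\in\mathbb R$,*
$$\mathbb P\Big(\sum_ia_i\operatorname{sgn}\langle u_i,g\rangle=b\Big)\le C(\log k)^{-c}.$$

**Proposition 3.6 (Random spans are unlikely).** *There is $B_0=B_0(\theta,\varepsilon)$ such that the following holds with $B=B_0+2m\mu_*$. Let $I\subseteq[m]$, $0\le j<|I|$, $k=|I|-j$ and $\mu\ge\mu_*$. If $m-|I|\le k\mu^{1/4}$, then*
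$$\mathbb P\big(p_I(V_{I,j})>\mu\big)\le e^{B-k\sqrt\mu}.$$

*Proof.* Let $\mu_1$ be the minimum of $\mu_0$ and a sufficiently small absolute constant. A subspace of codimension at least $k$ has a normal vector with at least $k$ nonzero entries. By Lemmas 2.3(ii) and 3.5, we can choose $B_0\ge2$ such that $p_I(V)\le\mu_1$ for every $V$ of codimension at least $B_0$.

The claim is trivial if $\mu\ge1$ or $k\sqrt\mu\le B_0$. Otherwise $k>B_0$, so the probability is zero unless $\mu<\mu_1$. We therefore assume $\mu<\mu_1$ and $k\sqrt\mu\ge2$. We use strong induction on $j$, for all $I$ and $\mu$ at once.

*Deleting rows.* Let $r=\lfloor k\sqrt\mu\rfloor$ and $I_0=I$. For $t=1,\ldots,r$, draw $H_t\subseteq I_{t-1}$ from the law in Proposition 3.4 for $(I_{t-1},\mu)$, and put $I_t=I_{t-1}\setminus H_t$. These choices are independent of the columns. The proposition applies at every step, because
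$$m-|I_t|\le2k\mu^{1/4}\le k/2\le m/2.\tag{7}$$

Each $V_{I_t,j}$ is a coordinate projection of $V_{I,j}$, so $p_{I_t}(V_{I_t,j})\ge p_I(V_{I,j})$. Step $t$ lowers the dimension by exactly $\dim(V_{I_{t-1},j}\cap\mathbb R^{H_t})$. Put $Y=j-\dim V_{I_r,j}$. Conditioning on the columns and applying Proposition 3.4 at each step gives
$$\mathbb P\big(Y\ge4r\log(1/\mu)\big)\ge\mu^{2r}\,\mathbb P\big(p_I(V_{I,j})>\mu\big).\tag{8}$$

*Counting dependent columns.* Now condition on $I'=I_r$ instead. The variable $Y$ counts the indices $0\le i<j$ with $\sigma(X_{I'}g_{i+1})\in V_{I',i}$. To each $i$ associate $l=|I'|-i$, which exceeds $k/2$, and the threshold
$$\beta_l=\mu_*+\sqrt\mu\,(k/l)^{3/2}.$$
By (7), $l\beta_l^{1/4}\ge k\mu^{1/8}/2\ge m-|I'|$. So the induction hypothesis applies to $(I',i,\beta_l)$.

Let $\mathcal E$ be the event that $p_{I'}(V_{I',i})\le\beta_l$ for all $i<j$. Put $x=k\mu^{1/4}$, so that $x\ge\mu_1^{-1/4}$ and $x^2\ge k$. Since $l\sqrt{\beta_l}\ge x(l/k)^{1/4}$,
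$$\mathbb P(\mathcal E^c)\le\sum_{l>k/2}e^{B-x(l/k)^{1/4}}\le e^{B-x/3}\sum_{l\ge1}e^{-(l/k)^{1/4}}\le24x^2e^{B-x/3}\le e^{B-x/4}.$$

Let $Y'$ count only those indices counted by $Y$ for which $p_{I'}(V_{I',i})\le\beta_l$. Given the earlier columns, index $i$ contributes to $Y'$ with probability at most $\beta_l$. Hence
$$\mathbb Ee^{Y'}\le\exp\Big(2\sum_{k/2<l\le m}\beta_l\Big)\le\exp(2m\mu_*+12k\sqrt\mu).$$

We have $Y=Y'$ on $\mathcal E$. These bounds hold for every value of $I'$, so Markov's inequality and (8) give
$$\mathbb P\big(p_I(V_{I,j})>\mu\big)\le\mu^{2r}e^{B+12k\sqrt\mu}+\mu^{-2r}e^{B-k\mu^{1/4}/4}.$$
Since $k\sqrt\mu/2\le r\le k\sqrt\mu$ and $\mu<\mu_1$, each term is at most $e^{B-2k\sqrt\mu}$. Their sum is at most $e^{B-k\sqrt\mu}$. ∎

*Proof of Theorem 3.1.* We may assume that $m$ is large. Put $e_k=\mathbb E\,p_{[m]}(V_{[m],m-k})$. Exposing the columns in order gives
$$\mathbb E[m-\operatorname{rank}Z_m]=\sum_{k=1}^me_k.$$
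Integrating Proposition 3.6 over $\mu$ gives $e_k\le\mu_*+(B+2)^2/k^2$.

For small $k$ we use $e_k\le e_1$. Consider a fixed set of $\lfloor\sqrt m\rfloor$ rows. By (1), each column raises their rank with conditional probability at least $\theta/4\pi$ until that rank is full. By a Chernoff bound, these rows of $Z_{m-1}$ are dependent with probability at most $e^{-cm}$.

A union bound shows that, with probability at least $1-m^{\sqrt m}e^{-cm}$, every nonzero vector orthogonal to $V_{[m],m-1}$ has more than $\sqrt m$ nonzero entries. Lemmas 2.3(ii) and 3.5 then give $e_1\le\eta:=C(\log m)^{-c}$. Therefore
$$\sum_ke_k\le m\mu_*+\int_0^\infty\min\Big\{\eta,\frac{(B+2)^2}{s^2}\Big\}\,ds=m\mu_*+2(B+2)\sqrt\eta.$$
Substituting $B=B_0+2m\mu_*$ and $\mu_*=2v_\varepsilon+m^{-2}$ proves the theorem. ∎

## 4 Rank Lifting at the Minimal Width

We now bound the void probability and derive the two main results.

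**Theorem 4.1 (Phase transition).** *Under Assumptions 2.1 and 2.2, the following hold.*

*(i) If $\theta>\pi/3$, then $Z_m$ is invertible with probability at least $1-C(\log m)^{-c}$.*

*(ii) If $\theta\le\pi/3$, then for every $\gamma>0$ we have $\mathbb E[N(X)-m]\le C_{\theta,\gamma}\,m^{2-\sec\theta+\gamma}$.*

*(iii) If $\theta<\pi/3$ and $\sigma$ is homogeneous, then for every $\gamma>0$ there are separated datasets in dimension $O_{\theta,\gamma}(\log m)$ with $N(X)-m\ge m^{2-\sec\theta-\gamma}$ with probability $1-o(1)$.*

*(iv) If $\theta=\pi/3$ and $\sigma$ is sign, Heaviside, ReLU or a ReLU power, then there are separated datasets for which $Z_m$ is singular with probability at least $1-2/e-o(1)$.*

**Theorem 4.2 (No dominant direction).** *Under Assumptions 2.1 and 2.2, there is $\varepsilon=\varepsilon(\theta)>0$ such that, if $\|U\|_{\rm op}^2\le\varepsilon m$, then $Z_m$ is invertible with probability at least $1-C(\log m)^{-c}$.*

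In the next two proofs, $g=W(1)$ for a standard Brownian motion $W$ with filtration $(\mathcal F_t)$. We apply Itô's formula for $t<1$, where the conditional probabilities involved are smooth and positive, and then let $t\uparrow1$.

**Proposition 4.3 (Void probability from separation).** *For every $0<p<\sec\theta-1$ there is $\varepsilon\in(0,1/2)$, depending only on $\theta$ and $p$, such that $v_\varepsilon\le Cm^{-p}$.*

*Proof.* Choose $a\in(p,\sec\theta-1)$ and put $b=1/(1-(a+1)\rho)>1$. Fix $I$ with $|I|\ge m/2$. For $i\in I$, let
$$\phi_i(t)=\mathbb P\big(|\langle u_i,g\rangle|\le m^{-\varepsilon}\mid\mathcal F_t\big).$$
Then $d\phi_i=\psi_i\langle u_i,dW\rangle$ for a scalar process $\psi_i$. Define
$$\Phi=\frac1\rho+\sum_{i\in I}\phi_i^b,\qquad Q=\sum_{i\in I}\phi_i^{b-2}\psi_i^2.$$
The drift of $\Phi$ is $b(b-1)Q/2$. By separation, Cauchy–Schwarz and $\phi_i\le1$, its quadratic variation has rate
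$$b^2\Big\|\sum_i\phi_i^{b-1}\psi_iu_i\Big\|^2\le b^2\Big[\rho\Big(\sum_i\phi_i^{b-1}|\psi_i|\Big)^2+\sum_i\phi_i^{2b-2}\psi_i^2\Big]\le b^2\rho\,\Phi Q.$$
So the drift of $\Phi^{-a}$ is at most
$$\tfrac12ab\,\Phi^{-a-1}Q\,\big[(a+1)b\rho-(b-1)\big]=0.$$
Thus $\Phi^{-a}$ is a bounded supermartingale.

Initially $\Phi(0)\ge cm^{1-b\varepsilon}$. If $g$ is void on $I$, then $\Phi(1)\le1/\rho+m^\varepsilon$. Markov's inequality bounds the probability of this event by $Cm^{-a(1-(b+1)\varepsilon)}$, which is at most $Cm^{-p}$ for small $\varepsilon$. ∎

**Proposition 4.4 (Void probability from the spectral norm).** *There is $\varepsilon=\varepsilon(\theta)\in(0,1/10)$ such that $\|U\|_{\rm op}^2\le\varepsilon m$ implies $v_\varepsilon\le Cm^{-2}$.*

*Proof.* We may assume that $m$ is large in terms of $\theta$ and $\varepsilon$. Fix $I$ with $M=|I|\ge m/2$, and apply Lemma 3.2 to $(u_i)_{i\in I}$. Put $\eta=m^{-\varepsilon}/2$.

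*Some piece is nearly centered.* By Gaussian concentration, $\|Ug\|\le\sqrt m+2\sqrt{\varepsilon m\log m}$ with probability at least $1-m^{-2}$. The pieces carry total weight at least $M/2$. So on this event some piece satisfies
$$\langle\bar u,g\rangle^2\le\sum_i\nu_i\langle u_i,g\rangle^2\le2\|Ug\|^2/M\le25\varepsilon\log m.$$
Then $\langle\bar u,g\rangle$ is within $\eta$ of a point $x\in\eta\mathbb Z$ with $|x|\le5\sqrt{\varepsilon\log m}$. There are at most $m^3$ such pairs $(\nu,x)$. We will show that each fixed pair satisfies
$$\nu^\circ\{i:|x+\langle w_i,g\rangle|\le\eta\}\ge M^{-1/8}\tag{9}$$
with probability at least $1-m^{-5}$. This suffices. Indeed, the atoms of $\nu$ are at most $M^{-1/4}$, so (9) for the pair found above gives at least $M^{1/8}>m^\varepsilon$ indices with $|\langle u_i,g\rangle|\le m^{-\varepsilon}$.

*Proof of (9).* For $i$ in the support of $\nu^\circ$, let $\phi_i(t)=\mathbb P(|x+\langle w_i,g\rangle|\le\eta\mid\mathcal F_t)$, and write $d\phi_i=\psi_i\langle w_i,dW\rangle$. Put
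$$\Phi=\sum_i\nu_i^\circ\phi_i^2,\qquad Q=\sum_i\nu_i^\circ\psi_i^2,\qquad L=\log(2/\Phi)>0.$$
The left side of (9) is $\Phi(1)$. Since $2\kappa\le\|w_i\|^2\le4$, we have $\phi_i(0)\ge c\eta e^{-(|x|+1)^2/(4\kappa)}$. Hence $L(0)\le C_1\varepsilon\log m$, where $C_1$ depends only on $\theta$.

Let $z$ be a unit vector. Averaging (2) over Gaussian multiples of $z$ gives $\sum_i\nu_ie^{\lambda\langle z,w_i\rangle^2/4}\le\sqrt2$. Jensen's inequality for the probability weights $\nu_i^\circ\phi_i^2/\Phi\le\nu_i/\Phi$ then yields
$$\sum_i\nu_i^\circ\phi_i^2\langle z,w_i\rangle^2\le4\Phi L/\lambda.$$
By Cauchy–Schwarz, the quadratic variation of $\Phi$ has rate
$$4\Big\|\sum_i\nu_i^\circ\phi_i\psi_iw_i\Big\|^2\le16Q\Phi L/\lambda.$$
The drift of $\Phi$ is at least $2\kappa Q$. So for $a=\kappa\lambda/8\ge1$, the drift of $L^a$ is at most
$$aL^{a-1}\frac Q\Phi\Big[-2\kappa+\frac{8L}\lambda+\frac{8(a-1)}\lambda\Big].$$
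This is nonpositive while $L\le a$. By optional stopping, $L$ reaches $a$ with probability at most $(L(0)/a)^a$. Since $a=\kappa(\log M)/64$, this probability is at most $m^{-5}$ once $\varepsilon$ is small in terms of $\theta$. If $L$ never reaches $a$, then $\Phi(1)\ge2e^{-a}\ge M^{-1/8}$. ∎

*Proof of Theorems 4.1 and 4.2.* The singularity probability is at most the expected rank deficiency. Theorem 4.2 therefore follows from Theorem 3.1 and Proposition 4.4. If $\theta>\pi/3$, we can take $p>1$ in Proposition 4.3, which gives Theorem 4.1(i).

By (1), each missing dimension costs at most $4\pi/\theta$ further columns in expectation. Thus
$$\mathbb E[N(X)-m]\le\frac{4\pi}\theta\,\mathbb E[m-\operatorname{rank}Z_m].$$
Taking $p$ close to $\sec\theta-1$ gives (ii). The constructions for (iii) and (iv) are in Appendix A.2. ∎

**Remark 4.5 (Whitened data).** Separation forces $d\ge c\log m$ by a volume argument. So Theorem 4.2 covers, for large $m$, every separated dataset with $U^\top U\preceq K(m/d)I_d$ for a fixed $K$.

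**Remark 4.6 (Scope).** The angle $\theta$ is fixed in all our results. The failure probability $(\log m)^{-c}$ comes from Lemma 3.5, and we do not expect it to be optimal. We prove no lower bound on the smallest singular value of $Z_m$.

## Appendix A: Omitted Content from Sections 3 and 4

### A.1 The Littlewood–Offord Inequality

*Proof of Lemma 3.5.* We perturb $g$ slightly, as in [BRS26], but cross many hyperplanes instead of one. Assume that $k$ is large, and put
$$c_0=\tfrac13\sqrt{2-2\rho},\qquad\tau=\frac{2\log(1+2/c_0)}{\log k},\qquad T=\tau^{-1/6},\qquad\eta=T/k.$$
It suffices to prove a bound $CT^{-c}$. Choose $A=c_1\sqrt{\log T}$, with $c_1=c_1(\theta)>0$ so small that every centered Gaussian density with standard deviation in $[c_0/2,1]$ is at least $T^{-1/8}$ on $[-A-2,A+2]$. Write $y_i=\langle u_i,g\rangle$. By separation, each pair $(y_i,y_j)$ has density at most $C$.

*Removing shared directions.* Let $E$ be spanned by the eigenvectors of $k^{-1}\sum_iu_iu_i^\top$ with eigenvalue above $\tau$. Let $w_i$ be the projection of $u_i$ onto $E^\perp$. Then $\dim E\le1/\tau$ and
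$$\sum_{i,j}\langle w_i,w_j\rangle^2=\sum_{i,j}\langle w_i,u_j\rangle^2\le\tau k^2.\tag{10}$$
Call $i$ *short* if $\|w_i\|<c_0$. For short indices, the projections of the $u_i$ onto $E$ lie in the unit ball at mutual distances at least $c_0$. So there are at most $(1+2/c_0)^{1/\tau}=\sqrt k$ short indices.

*Many hyperplanes are close.* Let $H$ be the set of indices that are not short and satisfy $|y_i|\le\eta$. Condition on the projection $g_E$ of $g$ onto $E$. By Markov's inequality, at least $k/2$ indices satisfy $|\langle u_i,g_E\rangle|\le A$, except with probability $4e^{-A^2/2}$. In that case $\mathbb E[\,|H|\mid g_E]\ge T^{7/8}/2$.

Consider distinct indices $i,j$ that are not short. If $|\langle w_i,w_j\rangle|\le\tau^{1/3}$, the conditional density of $(y_i,y_j)$ differs from the product of its marginals by at most $C\tau^{1/3}$ everywhere. The events $i\in H$ and $j\in H$ then have conditional covariance at most $C\tau^{1/3}\eta^2$. By (10), there are at most $\tau^{1/3}k^2$ other pairs. Each has expected conditional covariance at most $\mathbb P(i,j\in H)\le C\eta^2$. Therefore
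$$\mathbb E\operatorname{Var}(|H|\mid g_E)\le T+C\tau^{1/3}T^2\le CT.$$
By Chebyshev's inequality, $|H|\ge T^{7/8}/4$ except with probability $CT^{-c}$.

*The close hyperplanes are well conditioned.* Let $S=\{i:|y_i|\le T\eta\}$, which contains $H$. The expected number of short indices in $S$ is at most $T^2/\sqrt k$. By (10),
$$\mathbb E\sum_{i,j\in S,\ i\ne j}\langle w_i,w_j\rangle^2\le C(T\eta)^2\tau k^2=CT^{-2}.$$
So, except with probability $CT^{-c}$, the Gram matrix of $(w_i)_{i\in S}$ is at least $c_0^2/4$ times the identity. The same then holds for the Gram matrix of $(u_i)_{i\in S}$.

*Perturbation.* The signs of $\langle u_i,g+\eta h\rangle$ have the same joint law as the signs of the $y_i$. The expected number of indices outside $S$ whose sign changes is at most
$$k\,\mathbb P\big(T\eta<|y_1|\le\eta|\langle u_1,h\rangle|\big)\le Te^{-T^2/2}.$$
It therefore suffices to fix $g$ satisfying the two preceding conclusions and to bound every atom of $\sum_{i\in S}a_i\operatorname{sgn}(y_i/\eta+\langle u_i,h\rangle)$.

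The vector $(\langle u_i,h\rangle)_{i\in S}$ has the law of $\zeta'+(c_0/2)\zeta$. Here $\zeta$ is standard Gaussian, and $\zeta'$ is an independent centered Gaussian vector with variances at most $1$. Except with probability $4e^{-A^2/2}$, at least half of the indices in $H$ satisfy $|\zeta'_i|\le A$.

Given such a $\zeta'$, the signs are independent, and at least $T^{7/8}/8$ of them take each value with probability at least $T^{-1/8}$. Represent each of these as a mixture that is a fair sign with probability $2T^{-1/8}$. At least $cT^{3/4}$ of them are then fair, except with probability $CT^{-3/4}$. By [Erd45], a sum of $n$ independent fair signs with nonzero coefficients has atoms at most $Cn^{-1/2}$. This gives the bound $CT^{-c}$. ∎

### A.2 Lower Bounds on the Width

*Proof of Theorem 4.1(iii).* Choose $\rho'\in(1/2,\rho)$ with $1/\rho'<1/\rho+\gamma$, and put $\rho_1=(\rho+\rho')/2$. Take unit vectors $w_1,\ldots,w_m\in\mathbb R^{d-1}$ with $|\langle w_i,w_j\rangle|\le(\rho-\rho')/2$ for $i\ne j$. By Hoeffding's inequality, normalized random sign vectors achieve this with $d=O(\log m)$. The points
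$$x_i=u_i=(\sqrt{\rho_1},\sqrt{1-\rho_1}\,w_i)$$
have pairwise inner products in $[\rho',\rho]$.

For a centered Gaussian vector with unit variances, the probability of the negative orthant is nondecreasing in the correlations [Sle62]. With independent standard Gaussians $\zeta_0,\ldots,\zeta_m$, we obtain
$$\begin{aligned}\mathbb P\big(\max_i\langle u_i,g\rangle<0\big)&\ge\mathbb P\big(\sqrt{\rho'}\,\zeta_0+\sqrt{1-\rho'}\max_{i\ge1}\zeta_i<0\big)\\&\ge\tfrac12\,\mathbb P\big(\sqrt{\rho'}\,\zeta_0<-\sqrt{2(1-\rho')\log m}\big)=m^{1-1/\rho'-o(1)}.\end{aligned}$$
So, with probability $1-o(1)$, at least $m^{2-1/\rho'-o(1)}$ columns of $Z_m$ have only negative preactivations. These columns have the form $c_-(\langle u_i,g\rangle^q)_{i\le m}$ and lie in a fixed space of dimension at most $d^q=m^{o(1)}$. Hence, for large $m$,
$$N(X)-m\ge m-\operatorname{rank}Z_m\ge m^{2-1/\rho'-o(1)}-d^q\ge m^{2-\sec\theta-\gamma}.\qquad∎$$

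*Proof of Theorem 4.1(iv).* Take $x_i=(e_i-e_0)/\sqrt2\in\mathbb R^{m+1}$, so that all angles equal $\pi/3$. All preactivations are negative exactly when coordinate $0$ of $g$ is the largest, which has probability $1/(m+1)$. For the listed activations, all such columns are equal. Their number among the first $m$ columns converges in law to a Poisson variable of mean $1$. It is therefore at least two with probability $1-2/e+o(1)$. ∎
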